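# The Exact Worst-Case Price of an Unknown Rider in a Delay-Free Model of Motorless FES-Cycling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cycling induced by functional electrical stimulation (FES) without a motor, the crank must coast through uncontrolled regions, and it stalls if it enters one too slowly. In this paper, the cost of preventing stall without knowing the rider is determined for a dissipative single degree-of-freedom model with one-sided saturated stimulation, instantaneous muscle response, exact measurements, and a bounded disturbance. A learned switching threshold, which needs only bounds on the inertia and the disturbance, prevents stall whenever a controller with the exact model can guarantee to do so. A controller built on it tracks, with ultimately bounded error, every trajectory whose cadence lies strictly inside the range available to model-based controllers that face a disturbance
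$$\lambda^*=1+\frac{2\kappa\gamma}{1-e^{-\gamma}}$$
times larger. Here $\kappa$ is the ratio of the inertia bounds and $\gamma$ is a dimensionless bound on the damping. For a known, totally bounded class of riders, any larger factor suffices to match the best model-based value of any given long-run cost within any tolerance, provided the model-based benchmark keeps a slightly higher minimum speed. For a nonzero disturbance bound, neither statement holds with a factor below $\lambda^*$.

## I. Introduction

Cycling induced by functional electrical stimulation (FES) gives people with paralyzed legs a way to exercise, but its efficiency and power output are low [1]. Bellman, Cheng, Downey, and Dixon [2] modeled it as a system that switches between controlled and uncontrolled regions of the crank cycle, and they established ultimately bounded tracking under a reverse dwell-time condition (see also [3]). The analysis in [2] allows stimulation of either sign and any size. It also assumes that a critical velocity for crossing the uncontrolled regions is known in advance. Later designs that address learning, saturation, and delay use a motor [4]–[7]. Without a motor, experiments show that cadence regulation can fail at both low and high set points [8]. Moreover, the critical velocity depends on the rider, and a search for it can cause the very stall that it should prevent. It is therefore natural to ask how much performance must be given up by a controller that does not know the rider and is never allowed to stall.

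Several ingredients of an answer are available. Squared speed as a function of position is a classical tool in path parameterization [9]. Invariant sets of monotone systems are characterized by extreme inputs in [10], [11] and certified from recorded trajectories in [12]. Safe sets that grow with experience appear in [13], [14], and the elimination of candidates that disagree with data is developed in [15], [16]. Exact limits of adaptive feedback are known for certain scalar systems without state constraints [17], [18], and the conflict between uniform safety and learning is studied in [19]. These works do not appear to give matching upper and lower bounds for the question above.

In this paper, the question is answered for a dissipative version of the model in [2] with stimulation confined to an interval. As in [2], the muscles respond instantaneously and the crank state is measured exactly. A controller that does not know the rider and faces disturbances bounded by $c_d$ is compared with controllers that know the rider and face disturbances bounded by $\lambda c_d$. The critical value of $\lambda$ is shown to be
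$$\lambda^*\triangleq1+\frac{2\kappa\gamma}{1-e^{-\gamma}},\tag{1}$$
which tends to $3$ when the inertia bounds coincide and the damping is light.

First, a threshold computed from past speeds is shown to prevent stall from every state from which stall can be robustly prevented (Theorem 1). The cadences that a known rider can track are then characterized up to the endpoints of an interval (Theorem 2). An explicit model-free controller covers the interior of that interval for $\lambda=\lambda^*$ (Theorem 3). For $\lambda>\lambda^*$ and a known, totally bounded class of riders, the comparison extends to any long-run cost, including the ultimate tracking error and the average stimulation, up to arbitrarily small margins in the cost and the minimum speed (Theorem 4). Finally, a pair of riders shows that $\lambda^*$ cannot be reduced when $c_d>0$ (Theorem 5).

## II. Model

### A. Stationary Cycle and Rider Dynamic Model

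The cycle and rider are modeled as
$$M(q)\ddot q+\tfrac12M'(q)\dot q^2=F(q,\dot q,u)+d,\tag{2}$$
where $q$ is the crank angle, $v\triangleq\dot q$ is the cadence, $u\in[0,1]$ is the stimulation, and $|d|\le c_d$ is a disturbance. A prime on a function denotes $d/dq$. The torque $F$ collects the gravitational, damping, passive joint, and muscle torques of [2], including the stimulation pattern. In the uncontrolled regions, whose number and location are arbitrary, $F$ does not depend on $u$.

The crank *stalls* if $v$ falls below a prescribed minimum speed $v_0>0$. The period $\Lambda$ is $2\pi$, or $\pi$ for a symmetric rider. A *rider* is a pair $\Sigma=(M,F)$ with the following properties.

**Property 1.** $M$ is continuously differentiable and $\Lambda$-periodic, and $c_m\le M\le c_M$ for known constants $c_m,c_M>0$. Let $\kappa\triangleq c_M/c_m$.

**Property 2.** $F$ is measurable and $\Lambda$-periodic in $q$ and nondecreasing in $u$. On bounded sets, it is bounded and Lipschitz in $(v,u)$, uniformly in $q$.

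**Property 3.** There are constants $c,\gamma>0$ such that, with $\ell\triangleq\gamma/\Lambda$ and for $v_0\le v\le\bar v$,
$$c(\bar v-v)\le F(q,v,u)-F(q,\bar v,u)\le\tfrac12\ell M(q)(\bar v^2-v^2).$$

Property 3, which is not required in [2], states that torque decreases with speed. It reflects viscous friction, drag, and the force-velocity relation of muscle. The set of riders with a given $\gamma$ is denoted by $\mathcal R_\gamma$.

### B. Switched System Model

Let $x\triangleq\frac12Mv^2$ and $X\triangleq\frac12Mv_0^2$. With the angle as the independent variable, (2) becomes
$$x'=f(q,x,u)+d,\qquad t'=\sqrt{M/(2x)},\tag{3}$$
where $f(q,x,u)\triangleq F(q,\sqrt{2x/M},u)$. Values of $f$ for $x<X$ matter only after a stall, so they are redefined as $f(q,X,u)-\ell(x-X)$. Along a forward motion, a function of time is also a function of angle. Hence $d$ is treated as an arbitrary measurable function of $q$.

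A *controller* is a deterministic causal law that computes $u$ from the history of $(t,q,v)$. For every rider, initial state, and bounded disturbance, it must give a unique solution, called a *run*, which continues as long as the speed is positive.

For any two functions $x$ and $\bar x$, Property 3 gives $f(q,\bar x,u)-f(q,x,u)=-\alpha(q)(\bar x-x)$ with $0<\alpha\le\ell$. Moreover, $\alpha\ge\alpha_R>0$ when $x,\bar x\le R$. Therefore, if $x'\le f(q,x,u)+\nu$ and $\bar x'\ge f(q,\bar x,u)+\bar\nu$, then
$$(\bar x-x)'\ge-\alpha(\bar x-x)+\bar\nu-\nu.\tag{4}$$

For $\mu\ge0$, let $\Phi_\mu(q;a,\xi)$ and $\Psi_\mu(q;a,\xi)$ denote the solutions with $x(a)=\xi$ of
$$x'=f(q,x,1)-\mu\qquad\text{and}\qquad x'=f(q,x,0)+\mu,$$
respectively. Since $f\to\mp\infty$ uniformly as $x\to\pm\infty$, all forward solutions are bounded. By (4), the period map of $\Phi_\mu$ is a contraction on bounded invariant intervals. Thus $\Phi_\mu$ converges to a unique periodic solution $x_\mu^+$.

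A state $(a,\xi)$ is *$\mu$-viable* if some controller prevents stall from it for all $|d|\le\mu$. The rider is *$\mu$-sustainable* if such a state exists.

**Proposition 1.** *A rider is $\mu$-sustainable if and only if $x_\mu^+\ge X$. In that case, $(a,\xi)$ is $\mu$-viable if and only if $\Phi_\mu(\cdot\,;a,\xi)\ge X$ on $[a,a+\Lambda]$, or equivalently,*
$$\xi\ge B_\mu(a)\triangleq\max_{0\le s\le\Lambda}\Phi_\mu\big(a;a+s,X(a+s)\big).$$
*The function $B_\mu$ is periodic and Lipschitz, and $X\le B_\mu\le x_\mu^+$. For $|d|\le\mu$, viability is preserved by $u\equiv1$, and by any controller that prevents stall for all such $d$.*

*Proof.* By (4), $u\equiv1$ gives $x\ge\Phi_\mu$ for every $|d|\le\mu$, while $d\equiv-\mu$ gives $x\le\Phi_\mu$ for every input. Hence viability means that $\Phi_\mu\ge X$ on $[a,\infty)$. The first claim follows from the convergence to $x_\mu^+$. The last follows because controllers are causal and $d$ may switch to $-\mu$ at any angle.

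Suppose that $\Phi_\mu\ge X$ on $[a,a+\Lambda]$. If $\xi\ge x_\mu^+(a)$, then $\Phi_\mu\ge x_\mu^+\ge X$ forever. Otherwise, the gap $x_\mu^+-\Phi_\mu$ does not grow, so $\Phi_\mu(q+\Lambda)\ge\Phi_\mu(q)$ for all $q\ge a$. In both cases the state is viable. The formula for $B_\mu$ follows because solutions do not cross. It is Lipschitz because $X$ and the flow are Lipschitz on bounded sets. ∎

The slowest viable motion under the most helpful disturbance is
$$x_\mu^-(q)\triangleq\sup_{a\le q}\Psi_\mu\big(q;a,B_\mu(a)\big).$$
This function is bounded and periodic, and the flow property gives
$$x_\mu^-\ge B_\mu,\qquad\Psi_\mu\big(q;a,x_\mu^-(a)\big)\le x_\mu^-(q)\quad\text{for }a\le q.\tag{5}$$
By (5), $x_\mu^-$ plus a suitable linear function is nondecreasing, so $x_\mu^-$ is measurable. The two extreme mean cadences are
$$\omega_\pm(\mu)\triangleq\Lambda\Big/\int_0^\Lambda\sqrt{M/(2x_\mu^\pm)}\,dq .$$

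The same definitions and arguments apply to a higher minimum speed $v_1\ge v_0$, with $f$ unchanged and $X$ replaced by $X_1\triangleq\frac12Mv_1^2$. The resulting quantities are written $B^1_\mu$ and $\omega^1_-(\mu)$.

## III. Control Development

### A. Control Objectives

A controller is *safe* if it prevents stall for every rider, every $c_d$-viable initial state, and every $|d|\le c_d$.

The first objective is to bound the error $e\triangleq q_d-q$, where the desired trajectory $q_d$ is locally Lipschitz. The trajectory has *cadence range* $[\omega_1,\omega_2]$ if there is a constant $C$ such that
$$\omega_1(t-s)-C\le q_d(t)-q_d(s)\le\omega_2(t-s)+C\qquad\forall t\ge s.\tag{6}$$

The second objective is to minimize a *long-run cost*. This is any function $J$, with values in $[0,\infty]$, of the signals $(t,q,v,u)$ of an infinite run that is unchanged when an initial part of the run is deleted. One example is $\limsup|e|$. Another is the average stimulation $\limsup t^{-1}\int_0^tu$, replaced by $\infty$ if $\limsup|e|$ exceeds a given tolerance.

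To simplify the notation, the following controllers are started at $q=0$.

### B. Learned Switching Threshold

Let $y\triangleq v^2/2$ and $y_0\triangleq v_0^2/2$. Define
$$\sigma(a)\triangleq\min_{0\le s\le\Lambda}\Big\{c_m\big(y(a+s)-y_0\big)-2c_ds\Big\},\qquad h(a)\triangleq y(a)-\frac{\max\{\sigma(a),0\}}{c_M}.\tag{7}$$
The quantity $\sigma(a)$ estimates the energy that was not needed at angle $a$, allowing for a full reversal of the disturbance. It is known once the crank reaches $a+\Lambda$. The threshold is given by the causal repetitive law
$$\beta(q)\triangleq\min\{\beta(q-\Lambda),\,h(q-\Lambda)\},\qquad\beta\triangleq\infty\text{ on }[0,\Lambda).\tag{8}$$
It is right-continuous. A controller is *supervised* if $u=1$ almost everywhere on the set where $y\le\beta$.

### C. Cadence Controller

Fix $r>0$ and a Lipschitz function $\varphi:\mathbb R\to[0,1]$ with $\varphi(e)=0$ for $e\le-r$ and $\varphi(e)=1$ for $e\ge r$. The controller stores an integer $k$, initially $1$. It divides the $(q\bmod\Lambda,\,y)$ plane into square cells of side $\eta\triangleq\Lambda/k$, initially unmarked. A *burst* is an arc on which $u=1$. The rules are as follows.

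1. If no burst is running and $y>\beta$, then $u=\varphi(e)$.
2. If no burst is running and $y\le\beta$, a burst starts. If the current cell is marked, the burst has length $\eta$. Otherwise, the cell is marked and the burst, called a *probe*, has length $\Lambda$.
3. At each multiple of $\Lambda$, the last $k$ periods are inspected. Suppose that during them $k$ was constant, no probe started, $e\le-r$ held throughout, and the net increase of $e$ was less than $1$. Then $k$ is increased by one and all marks are erased.

There are finitely many switches in each period, and the controller is supervised. It does not use $M$, $F$, $c$, $\gamma$, or acceleration measurements.

### D. Controller for a General Cost

A class $\mathcal C\subset\mathcal R_\gamma$ is *totally bounded* if its members share the constant $c$ and, for each $\bar v$, the triples $(M,M',F)$ restricted to $v_0\le v\le\bar v$ form a totally bounded set in the supremum norm. For example, common bounds and Lipschitz constants on each of finitely many fixed arcs give the latter condition.

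Fix such a class, a long-run cost $J$, and numbers $\mu>\lambda^*c_d$, $v_1>v_0$, and $\delta>0$. The model-based benchmark is
$$J^*(\Sigma)\triangleq\inf_{\text{controllers}}\ \sup J.\tag{9}$$
The supremum is over all initial times, all initial states that are $\mu$-viable for $\Sigma$ with minimum speed $v_1$, and all $|d|\le\mu$. A run that falls below $v_1$ is charged $\infty$, and $J^*\triangleq\infty$ if there is no such initial state.

Choose $0<\epsilon<\mu-\lambda^*c_d$. The *residual* of a rider $\Sigma_i=(M_i,F_i)$ on a measured run is
$$d_i\triangleq(M_iy)'-F_i(q,v,u).$$
Given the initial speed, $y$ and $|y'|$ are uniformly bounded over all stall-free runs of riders in $\mathcal C$ with $|d|\le c_d$. Hence $\mathcal C$ can be split into finitely many subsets such that, on any such run, the residuals of two riders in the same subset differ by at most $\epsilon$.

From each subset on which $\inf J^*$ is finite, choose a *candidate* $\Sigma_i$ within $\delta/2$ of that infimum. For each candidate, choose a controller $\pi_i$ that attains (9) within $\delta/2$.

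At each multiple of $\Lambda$, a candidate is discarded if $|d_i|$ has exceeded $c_d+\epsilon$ on a set of positive measure. The *active* candidate $\Sigma_i$ is the remaining one with the least $J^*$, with ties broken in a fixed order. The controller cycles through three stages.

1. Apply $u=1$ until the state is $\mu$-viable for $\Sigma_i$ with minimum speed $v_1$.
2. Start $\pi_i$ afresh and follow it as long as $y>\beta$.
3. Apply a probe.

A change of the active candidate restarts stage 1. If no candidate remains, then $u=1$. This controller is also supervised.

## IV. Stability Analysis

In this section, $K$ denotes constants that depend only on the rider, the initial speed, and the fixed bounds and minimum speeds.

**Theorem 1.** *Every supervised controller is safe.*

*Proof.* Write $B=B_{c_d}$. It is first shown that
$$x(a)\ge B(a)\quad\Longrightarrow\quad M(a)h(a)\ge B(a).\tag{10}$$
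This is immediate if $\sigma(a)\le0$. Otherwise, let $\bar x\triangleq\Phi_{c_d}(\cdot\,;a,M(a)h(a))$, so that $\bar x(a)-x(a)\ge-\sigma(a)$. Whatever input was applied, $x'\le f(q,x,1)+c_d$. Then (4) and (7) give, for $0\le s\le\Lambda$,
$$\bar x(a+s)\ge x(a+s)-\sigma(a)-2c_ds\ge x(a+s)-c_m\big(y(a+s)-y_0\big)\ge X(a+s).$$
The last step uses $y(a+s)>y_0$, which follows from $\sigma(a)>0$. Proposition 1 now yields (10).

Suppose that $q^*\triangleq\inf\{q:x(q)<B(q)\}$ is finite. Then there is an arc $[q_1,q_2]\subset[q^*,q^*+\Lambda)$ with $x(q_1)=B(q_1)$ and $x<B$ on $(q_1,q_2]$. On this arc, (8) involves only values $h(a)$ with $a<q^*$. Hence (10) gives $M\beta\ge B>x$ on $(q_1,q_2]$, and so $u=1$ there. Full stimulation preserves viability, which contradicts $x(q_2)<B(q_2)$. ∎

**Remark 1.** At the entrance of an uncontrolled region, $\sqrt{2B_{c_d}/M}$ is the least speed from which stall can be robustly prevented. It plays the role of the critical velocity assumed in [2]. By Theorem 1, it is respected without being known. The time spent in an uncontrolled region is then at most the length of the region divided by $v_0$.

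**Proposition 2.** *Consider a stall-free run of a $\mu$-sustainable rider with $|d|\le\mu$. Let $T$ be the time taken to traverse an arc $[a,b]$.*

*(a) If $u=1$ on the arc, then $T\le(b-a)/\omega_+(\mu)+K$.*

*(b) Suppose that $u=0$ on the arc outside bursts, and that a burst in progress at $a$ has length at most $\Lambda$. Suppose also that every burst starting in $[a,b)$ has length at most $\eta$ and starts with $x\le B_\mu+\rho$, where $\rho\ge0$. Then*
$$T\ge(b-a)\Big(\frac1{\omega_-(\mu)}-K(\eta+\rho)\Big)-K.$$

*Proof.* In case (a), (4) gives $x\ge x_\mu^+-Ke^{-\alpha_R(q-a)}$, where $R$ bounds the run and the comparison solutions.

In case (b), fix $q\in[a,b)$. If a burst starts in $[a,q]$, let $a^*$ be the last such start, and compare $x$ with $\Psi_\mu(\cdot\,;a^*,x_\mu^-(a^*))$. The initial excess is at most $\rho$, and stimulation adds at most $K\eta$. By (4) and (5), $x(q)\le x_\mu^-(q)+\rho+K\eta$. If no burst starts in $[a,q]$, the same comparison from $a$ gives $x(q)\le x_\mu^-(q)+Ke^{-\alpha_R(q-a)}$.

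The function $\xi\mapsto\sqrt{M/(2\xi)}$ is decreasing and Lipschitz for $\xi\ge X$. The integral of a bounded periodic function over $[a,b]$ differs from $b-a$ times its mean by a bounded amount. Integrating $t'$ in (3) therefore gives both claims. ∎

**Theorem 2.** *Let the rider be known and $\mu$-sustainable.*

*(a) If some controller, from some initial state, prevents stall and keeps $e$ bounded for each $|d|\le\mu$, then $q_d$ has cadence range $[\omega_-(\mu),\omega_+(\mu)]$.*

*(b) If $q_d$ has a cadence range $[\omega_1,\omega_2]\subset(\omega_-(\mu),\omega_+(\mu))$, then some controller does so from every initial time and every $\mu$-viable initial state.*

*The same holds with minimum speed $v_1$ and with $\omega_-^1$ in place of $\omega_-$.*

*Proof.* (a) Take the initial angle to be $0$. For $d\equiv-\mu$, (4) gives $x\le x_\mu^++Ke^{-\alpha_Rq}$. Integration as in Proposition 2 yields $q(t)-q(s)\le\omega_+(\mu)(t-s)+K$.

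For $d\equiv\mu$, Proposition 1 gives $x\ge B_\mu$. Hence $x(q)\ge\Psi_\mu(q;a,B_\mu(a))$ for $0\le a\le q$. For $a<0$,
$$\Psi_\mu\big(q;a,B_\mu(a)\big)\le\Psi_\mu\big(q;0,x_\mu^-(0)\big)\le x(q)+Ke^{-\alpha_Rq}.$$
Thus $x\ge x_\mu^--Ke^{-\alpha_Rq}$, and so $q(t)-q(s)\ge\omega_-(\mu)(t-s)-K$. Since $e$ is bounded in both runs, (6) follows.

(b) Apply $u=\varphi(e)$, except that a burst of length $\eta$ starts whenever $x\le B_\mu$ and no burst is running. The state remains viable, as in the last step of the proof of Theorem 1. Using the initial speed, choose $\eta\le\Lambda$ so that $1/\omega_-(\mu)-K\eta\ge1/\omega_1$. By Proposition 2(b) with $\rho=0$ and by (6), $e$ can decrease only by a bounded amount on an interval where $e\le-r$. By Proposition 2(a), it can increase only by a bounded amount on an interval where $e\ge r$.

The arguments are unchanged when $X$ is replaced by $X_1$. ∎

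The next proposition shows that a probe either lowers the threshold or starts near a state that is not viable for the larger disturbance. Let $m_\ell(s)\triangleq(1-e^{-\ell s})/\ell$. By (1) and the concavity of $m_\ell$,
$$(\lambda^*-1)\,m_\ell(s)\ge2\kappa s\quad\text{for }0\le s\le\Lambda,\tag{11}$$
with equality at $s=\Lambda$.

**Proposition 3.** *Consider a stall-free run with $|d|\le c_d$.*

*(a) Suppose that $b\ge a+\Lambda$ and $y(b)\le\beta(b)$. If the points $(a\bmod\Lambda,y(a))$ and $(b\bmod\Lambda,y(b))$ differ by at most $\eta$ in each coordinate, then $\sigma(a)\le K\eta$.*

*(b) Suppose that $u=1$ on $[a,a+\Lambda]$. Suppose that on this arc the run satisfies (3) for some rider in $\mathcal R_\gamma$ with a disturbance bounded by $D\le\mu-(\lambda^*-1)c_d$. If that rider is $\mu$-sustainable with minimum speed $v_1\ge v_0$, and its energy satisfies $x(a)\ge B_\mu^1(a)+\rho$ with $\rho\ge0$, then*
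$$\sigma(a)\ge\tfrac12c_m(v_1^2-v_0^2)+e^{-\gamma}\rho/\kappa .$$

*Proof.* (a) There is an integer $n\ge1$ such that $b-n\Lambda\ge0$ and $|b-n\Lambda-a|\le\eta$. The function $y$, and hence $h$, is Lipschitz. Therefore,
$$y(a)-\eta\le y(b)\le\beta(b)\le h(b-n\Lambda)\le y(a)-\sigma(a)/c_M+K\eta .$$

(b) Compare $x$ with $\Phi_\mu(\cdot\,;a,B^1_\mu(a))\ge X_1$. By (4) and (11),
$$x(a+s)-X_1(a+s)\ge e^{-\gamma}\rho+(\mu-D)m_\ell(s)\ge e^{-\gamma}\rho+2\kappa c_ds .$$
Multiplying by $c_m/M(a+s)\ge1/\kappa$ and substituting into (7) gives the claim. ∎

**Theorem 3.** *Let $\mu=\lambda^*c_d$, let the rider in $\mathcal R_\gamma$ be $\mu$-sustainable, and let $q_d$ have a cadence range $[\omega_1,\omega_2]\subset(\omega_-(\mu),\omega_+(\mu))$. From every $c_d$-viable initial state and for every $|d|\le c_d$, the controller of Section III-C prevents stall and makes finitely many probes. The error $e$ is ultimately bounded, with a bound independent of the disturbance and of the initial error.*

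*Proof.* Stall is excluded by Theorem 1.

Consider a burst that starts at $b$ and is not a probe. Its cell was marked by a probe that started at some $a\le b-\Lambda$. Proposition 3(a) gives $\sigma(a)\le K\eta$. Proposition 3(b), with $D=c_d$ and $v_1=v_0$, then gives $x(a)\le B_\mu(a)+K\eta$. Since $M$ and $B_\mu$ are periodic and Lipschitz,
$$x(b)\le B_\mu(b)+K\eta.\tag{12}$$

Fix $\bar\omega\in(\omega_-(\mu),\omega_1)$. Consider $k$ periods during which $k$ is constant, no probe starts, and $e\le-r$. By (12) and Proposition 2(b), they take a time of at least $k\Lambda/\bar\omega-K$ when $k$ is large. By (6), the net increase of $e$ is at least
$$k\Lambda(\omega_1/\bar\omega-1)-\omega_1K-C.$$
This exceeds $1$ for all $k\ge k^*$, where $k^*$ does not depend on the disturbance or the initial error. Rule 3 therefore keeps $k\le k^*$. For each $k$, the bounded run visits finitely many cells. Hence the number of probes is finite.

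Let $k$ now be its final value, and let $E_n$ be the value of $-e$ at angle $n\Lambda$. By (6), $-e$ grows by at most $s+C$ over an arc of length $s$. For large $n$, there are no more probes and rule 3 does not apply. Thus either $e>-r$ somewhere in the last $k$ periods, or $e$ has increased by at least $1$ over them. It follows that
$$E_n\le\max\{E_{n-k}-1,\ r+k\Lambda+C\},$$
and consequently $\limsup(-e)\le r+(k^*+1)\Lambda+2C$.

Finally, $u=1$ on every time interval $[s,t]$ where $e\ge r$. There, Proposition 2(a) gives
$$e(t)-e(s)\le-\big(\omega_+(\mu)-\omega_2\big)(t-s)+K+C.$$
Hence $\limsup e\le r+K+C$. ∎

**Theorem 4.** *Let $\mathcal C\subset\mathcal R_\gamma$ be totally bounded, let $J$ be a long-run cost, and let $\mu>\lambda^*c_d$, $v_1>v_0$, and $\delta>0$. The controller of Section III-D is safe. For every $\Sigma\in\mathcal C$, every $c_d$-viable initial state, and every $|d|\le c_d$, its run satisfies*
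$$J\le J^*(\Sigma)+\delta,$$
*where $J^*$ is the model-based optimum (9) for disturbance bound $\mu$ and minimum speed $v_1$.*

*Proof.* Safety follows from Theorem 1. Assume that $J^*(\Sigma)<\infty$. The residual of $\Sigma$ is $d$, so the candidate from the subset containing $\Sigma$ is never discarded. Hence the active candidate is eventually a fixed $\Sigma_i$, with
$$J^*(\Sigma_i)\le J^*(\Sigma)+\delta/2,\qquad|d_i|\le c_d+\epsilon\ \text{ almost everywhere}.$$
The measured run is therefore also a solution of (3) for $\Sigma_i$ with disturbance $d_i$. Below, $x$, $x_\mu^+$, and $B^1_\mu$ refer to $\Sigma_i$, and only angles after the last change of candidate are considered.

In stage 1, (4) shows that $x-x_\mu^+$ increases at a rate of at least $\mu-c_d-\epsilon>0$ while it is negative. Since $x_\mu^+\ge B^1_\mu$, the stage ends.

In stage 2, $\pi_i$ keeps $x\ge B_\mu^1$ by Proposition 1. Every probe thus starts at an angle $a$ with $x(a)\ge B^1_\mu(a)$. Proposition 3(b), with $D=c_d+\epsilon$, gives
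$$\sigma(a)\ge\tfrac12c_m(v_1^2-v_0^2)>0 .$$
By Proposition 3(a), the starting points of distinct probes are then separated by a fixed distance in the $(q\bmod\Lambda,\,y)$ plane. Since $y$ is bounded, there are finitely many probes.

The controller therefore remains in stage 2 from some angle on. From that angle, the run is a run of $\Sigma_i$ under $\pi_i$ of the kind admitted in (9). Since $J$ ignores the initial part, $J\le J^*(\Sigma_i)+\delta/2\le J^*(\Sigma)+\delta$. ∎

**Remark 2.** If $c_d=0$, Theorem 3 covers the whole interior of the cadence range available with the exact model, and Theorem 4 holds for every $\mu>0$.

## V. Worst-Case Example

**Theorem 5.** *Fix $c_m,c_M,v_0,\Lambda,\gamma$, and let $c_d>0$ and $c_d\le\mu<\lambda^*c_d$. There are riders $\Sigma_{\rm I},\Sigma_{\rm II}\in\mathcal R_\gamma$, an initial angle and speed that are $c_d$-viable for both, a speed $v_1>v_0$, and a cadence $\omega$ with the following properties.*

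*(a) $\Sigma_{\rm I}$ is $\mu$-sustainable with minimum speed $v_1$, and $\omega^1_-(\mu)<\omega<\omega_+(\mu)$.*

*(b) Let $q_d=\omega t$. Suppose that a controller prevents stall from that initial state for both riders and all $|d|\le c_d$. Then, on $\Sigma_{\rm I}$ with $d\equiv-c_d$, the error $|e|$ grows linearly in time.*

*Proof.* The riders are built so that most of each period is spent on a short arc at the start of a long uncontrolled region. Slow passage of this arc is safe for the first rider but not for the second.

*Choice of constants.* By the equality in (11), $(\mu-c_d)m_\ell(\Lambda)<2\kappa c_d\Lambda$. Choose $\Delta>0$ and then $\varepsilon\in(0,\Lambda/2)$ so that, with $L\triangleq\Lambda-\varepsilon$,
$$2\Delta+(\mu-c_d)m_\ell(L)<2\kappa c_dL,\qquad e^{-\ell\varepsilon}\ge\tfrac34,\qquad2\mu\varepsilon\le\tfrac14\Delta.\tag{13}$$
On $[0,L]$, let $\theta$ solve $\theta'=-\ell\theta+\mu-c_d$ with $\theta(0)=\Delta$. Then
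$$\Delta e^{-\ell q}\le\theta(q)\le\Delta+(\mu-c_d)m_\ell(L).$$
Set $\theta=0$ on $(L,\Lambda)$, let $\chi$ be the indicator of $(L,\Lambda)$, and extend both periodically. Let $C_0\triangleq2\kappa c_d+\ell\max\theta$. Choose $W\ge\Delta$ with $We^{-\gamma}>C_0\Lambda$, and let $A\triangleq\max\{2\mu\Lambda,2W\}/\varepsilon$.

Let $X=\frac12c_Mv_0^2$, and define $v_1$ by $X_1=\frac12c_Mv_1^2=X+\Delta$. Let $p\triangleq X_1+Hp_0$, where $p_0\ge0$ is smooth and periodic and vanishes exactly on $[0,\varepsilon]\cup\{L\}$ modulo $\Lambda$. Write $\tau(\xi)\triangleq\varepsilon\sqrt{c_M/(2X_1+2\xi)}$. By dominated convergence, $H$ can be chosen so large that
$$\tau_1\triangleq\tau\big(\tfrac34\Delta\big)+\int_\varepsilon^\Lambda\sqrt{\frac{c_M}{2\max\{X,\,p-A\varepsilon\}}}\,dq<\tau\big(\tfrac12\Delta\big).\tag{14}$$
Set $\omega\triangleq\Lambda/\tau(\Delta/2)$. Finally, by (13), choose $\ell_0\in(0,\ell)$ so small that $\ell_0\max p\le c_d$ and
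$$\theta(L)-2\kappa c_d\,m_{\ell_0}(L)<-\Delta.\tag{15}$$

*The riders.* Let $w\triangleq\frac12c_Mv^2-p(q)$ and
$$g(w,\vartheta)\triangleq\ell\max\{w,\vartheta\}+\ell_0\min\{w-\vartheta,0\}.$$
Define
$$\begin{aligned}
M_{\rm I}&=c_M,& F_{\rm I}&=p'-g(w,0)+\mu+A(2u-1)\chi,\\
M_{\rm II}&=c_m,&\kappa F_{\rm II}&=p'-g(w,\theta)+\mu-(1+\kappa)c_d+A(2u-1)\chi .
\end{aligned}$$
Each torque has slope between $-\ell$ and $-\ell_0$ as a function of that rider's energy, so both riders belong to $\mathcal R_\gamma$. While $v\ge v_0$, their dynamics are, respectively,
$$w'=-g(w,0)+\mu+d+A(2u-1)\chi,\tag{16}$$
$$w'=-g(w,\theta)+\mu-c_d+\kappa(d-c_d)+A(2u-1)\chi.\tag{17}$$
The initial state is $w(0)=W$.

*Viability.* With $u=1$ and $d=-\mu$, (16) preserves $w\ge0$. Hence every state with $w\ge0$ is $\mu$-viable for $\Sigma_{\rm I}$ with minimum speed $v_1$, and $B_\mu^1\le p$.

With $u=1$ and $d=-c_d$, (17) gives $w'\ge-\ell w-C_0+A\chi$ while $w\ge0$. If $w(0)\ge W$, then $w\ge We^{-\gamma}-C_0\Lambda>0$ on $[0,\Lambda]$, and $w(\Lambda)\ge\frac34A\varepsilon\ge W$. By induction, the initial state is $c_d$-viable for $\Sigma_{\rm II}$.

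*Claim (a).* On the periodic solution $x_\mu^+$ of $\Sigma_{\rm I}$, $w\ge0$ and $w(0)\ge\frac34A\varepsilon\ge\Delta$. Thus $w\ge\frac34\Delta$ on $[0,\varepsilon]$. By (14), a period takes a time of at most $\tau_1$, so $\omega_+(\mu)>\omega$.

Let $\bar w$ be the periodic function that equals $2\mu q$ on $[0,L]$ and returns linearly to zero at $\Lambda$. Since $A\ge2\mu\Lambda/\varepsilon$, it satisfies $\bar w'\ge-\ell\bar w+2\mu-A\chi$. By (4), $\Psi_\mu(q;a,B^1_\mu(a))\le p(q)+\bar w(q)$ for all $a\le q$. The slowest viable motion therefore has energy at most $X_1+\Delta/4$ on $[0,\varepsilon]$. Its period takes a time of at least $\tau(\Delta/4)$, so $\omega_-^1(\mu)<\omega$.

*Claim (b).* Run the controller on $\Sigma_{\rm I}$ with $d\equiv-c_d$. Suppose that $w(n\Lambda)<\Delta$ for some $n$, and take the first such $n$. In every earlier uncontrolled region, $w\ge\theta>0$. Hence $g(w,\theta)=g(w,0)$ before angle $n\Lambda$. By (16) and (17), the run up to that angle is also the run of $\Sigma_{\rm II}$ with $d\equiv c_d$.

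Continue the run of $\Sigma_{\rm II}$ with $d=-c_d$. In the next uncontrolled region, whatever the input,
$$(w-\theta)'=-\ell_0(w-\theta)-2\kappa c_d$$
until a stall occurs. Without a stall, (15) would give $w(n\Lambda+L)<-\Delta$. Since $p(L)=X+\Delta$, this is itself a stall, contrary to the hypothesis.

Thus $w(n\Lambda)\ge\Delta$ for all $n$ in the run of $\Sigma_{\rm I}$. Then $w\ge\theta$ in each uncontrolled region, so $w\ge\frac34\Delta$ on $[0,\varepsilon]$ modulo $\Lambda$. Also $w\ge-A\varepsilon$ in each controlled region, because $w'\ge-A$ when $w\le0$. By (14), every period takes a time of at most $\tau_1<\Lambda/\omega$. Hence $e\to-\infty$ at a linear rate. ∎

**Remark 3.** Let $c_d\le\mu<\lambda^*c_d$. Since $\omega_-\le\omega_-^1$, no safe controller satisfies the tracking conclusion of Theorem 3 with this $\mu$. For Theorem 4, take $\mathcal C=\{\Sigma_{\rm I},\Sigma_{\rm II}\}$, and let $J$ be $0$ if $e$ is bounded and $\infty$ otherwise. Theorem 2(b) gives $J^*(\Sigma_{\rm I})=0$, whereas every safe controller has a run on $\Sigma_{\rm I}$ with $J=\infty$. Thus $\lambda^*$ is sharp in both theorems, even if the rider is known to be one of two.

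**Remark 4.** The example has no hidden source of energy. With $u=0$, both $F_{\rm I}$ and $\kappa F_{\rm II}$ are at most $p'+2\mu-A\chi$, whose mean is nonpositive. It is nevertheless a worst case, with a narrow stimulation region and a deep potential well. A particular class of riders may admit a smaller factor.

## VI. Conclusion

For a dissipative model of motorless FES-cycling with bounded stimulation, a threshold learned from past speeds prevents stall from every robustly viable state, so no critical velocity needs to be known. The worst-case price of not knowing the rider is the factor $\lambda^*$ in the disturbance bound. This factor suffices for tracking strictly inside the model-based cadence range, and no smaller factor does. On a totally bounded class of riders, any larger factor suffices for any long-run cost, up to arbitrarily small margins in cost and minimum speed.

The ultimate bound in Theorem 3 is not optimized. The controller in Theorem 4 takes nearly optimal model-based controllers as subroutines and may need many candidates, so it establishes a limit of performance and is not claimed to be efficient. Activation dynamics, delay, and fatigue are covered only to the extent that their effects fit within the disturbance bound, and measurement noise is not treated. Extending the sharp factor to these effects and testing the cadence controller experimentally are left for future work.
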